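\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amsfonts}
\usepackage[colorlinks]{hyperref}

\def\x{{\sf x}}
\def\y{{\sf y}}
\def\hat{\widehat}
\def\cA{{\cal A}}
\def\cI{{\cal I}}
\def\corr{{\rm corr}}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\title{Short Proofs for Distribution-based Thresholding\\ in High Dimensional Variable Screening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Correlation screening needs a threshold that is low enough to keep the important predictors and high enough to discard most of the others. Cheng, Huang and Huang proposed a threshold based on resampling, together with a normal counterpart, and justified them by two theorems for $p=O(n^{2-\delta})$ predictors and $n$ observations. We give short proofs of both theorems. The first, which says that the resampling threshold tends to zero, follows from Hoeffding's inequality and a union bound, with no normal approximation. The second, which controls the number of false selections, follows from one use of $1+x\le e^x$ to compare two densities. The proofs also give more than the original statements. The first yields a bound valid for every data set and allows $p$ to grow faster than any power of $n$. The second needs no upper bound on $p$.
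\end{abstract}

\section{Introduction}
When a regression problem has many more predictors than observations, the analysis usually begins by screening out most of the predictors. Let the data be $n$ IID observations from the model
\begin{equation}\label{eq:model}
\y=\sum_{j=1}^p\beta_j\x_j+\varepsilon ,
\end{equation}
in which the error $\varepsilon$ has mean zero and only a few of the coefficients $\beta_j$ are nonzero.

The sure independence screening of Fan and Lv~\cite{fan2008} ranks the predictors by their absolute sample correlations with the response, and the user decides how many to keep. Cheng, Huang and Huang~\cite{cheng2018} let the data make this decision. They resample the predictors independently of the response and take a quantile of the largest resulting correlation as the cutoff. Two theorems support their rule when $p=O(n^{2-\delta})$ for some $\delta>0$. Theorem~1 of~\cite{cheng2018} says that the cutoff tends to zero in probability under an empirical sixth moment condition. Theorem~2 there bounds the number of false selections when a normal version of the cutoff is used.

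The proofs in~\cite{cheng2018}, which are the only ones we know of, go through fairly delicate approximations. For Theorem~1, three sums are compared with normal variables through the nonuniform Berry--Esseen bound of Osipov and Petrov~\cite{osipov1967}. This leaves an error of order $n^{-2}$ for each predictor, which is the source of the restriction on $p$. It also calls for a bound on the third sample moment of the response, which is not among the stated hypotheses. For Theorem~2, a chi-square variable is truncated at a level depending on $p$, and a Chernoff bound is combined with a chain of Mills ratio limits. We replace each of these arguments by one observation.

\begin{enumerate}
\item {\sf The resampled variables are bounded.} Given the data, the sixth moment condition bounds every standardized observation by a quantity of order $n^{1/6}$. We keep the three sums of~\cite{cheng2018} and apply Hoeffding's inequality~\cite{hoeffding1963} to them directly. No approximation is made, and no assumption on the response is needed.

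\item {\sf The null density is dominated by the normal density.} For a normal predictor independent of the response, the density of $\sqrt n$ times the sample correlation is everywhere at most $K_n$ times the standard normal density, where $K_n\to1$. One inequality therefore handles all cutoffs at once.
\end{enumerate}

The article proceeds as follows. Section~\ref{sec:method} recalls the thresholding rule, states the results and relates them to earlier work. Section~\ref{sec:conclusion} comments on their scope, and Section~\ref{sec:proof} contains the proofs.

\section{Method and results}\label{sec:method}

\subsection{The thresholding rule}
Write $\cA=\{\x_j:\beta_j\ne0\}$ and $\cI=\{\x_j:\beta_j=0\}$ for the active and inactive sets in~(\ref{eq:model}). Let $Y_n=(\y_1,\dots,\y_n)^\top$ be the response vector, and let $\x_{1j},\dots,\x_{nj}$ be the observations of $\x_j$, with mean $\mu_{j,n}$ and variance $\sigma_{j,n}^2=n^{-1}\sum_i(\x_{ij}-\mu_{j,n})^2>0$. We denote the sample correlation by $\corr$, and set it to zero if one of its arguments is a constant vector.

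Let $P^*$ be conditional probability given the data. Under $P^*$, the vector $\x_j^*$ consists of $n$ independent draws from the empirical distribution of $\x_{1j},\dots,\x_{nj}$. For a fixed $\alpha\in(0,1)$, the distribution-based threshold of~\cite{cheng2018} is
\begin{equation}\label{eq:thresh}
t_{\alpha,n}=\inf\Big\{t:\ P^*\Big(\max_{1\le j\le p}|\corr(Y_n,\x_j^*)|\le t\Big)\ge1-\alpha\Big\}.
\end{equation}
With $\Phi$ the standard normal CDF, its normal counterpart is
\begin{equation}\label{eq:z}
z(n,p,\alpha)=\frac{c(p)}{\sqrt n},\qquad\text{where}\quad 2\{1-\Phi(c(p))\}=1-(1-\alpha)^{1/p}.
\end{equation}
Let $\hat\rho_j$ be the sample correlation between $\x_j$ and the response. The estimated active set $\hat\cA_n$ consists of the predictors for which $|\hat\rho_j|$ exceeds the chosen threshold.

\subsection{Keeping the important predictors}
Put
\[
B_n=\max_{i,j}\left|\frac{\x_{ij}-\mu_{j,n}}{\sigma_{j,n}}\right|,\qquad
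M_n=\max_{1\le j\le p}\ \frac1n\sum_{i=1}^n\left(\frac{\x_{ij}-\mu_{j,n}}{\sigma_{j,n}}\right)^6 .
\]
Theorem~1 of~\cite{cheng2018} assumes $M_n=O_p(1)$ and $p\le Cn^{2-\delta}$, so it is a special case of the following statement.

\begin{thm}\label{thm:1}
For all $n$ and $p$ and for every data set,
\begin{equation}\label{eq:main}
t_{\alpha,n}\ \le\ B_n^2\sqrt{\frac{8\ln(5p/\alpha)}{n}}\ \le\ M_n^{1/3}\sqrt{\frac{8\ln(5p/\alpha)}{n^{1/3}}}.
\end{equation}
In particular, if $M_n=O_p(1)$ and $\ln p=o(n^{1/3})$, then $P(t_{\alpha,n}<t)\to1$ for every $t>0$.
\end{thm}

\begin{cor}\label{cor:1}
Let $M_n=O_p(1)$ and $\ln p=o(n^{1/3})$, and suppose that
\begin{equation}\label{eq:signal}
P\Big(\min_{\x_j\in\cA}|\hat\rho_j|>t_0\Big)\to1\quad\text{for some }t_0>0.
\end{equation}
Then $P(\cA\subset\hat\cA_n)\to1$ for either of the thresholds $t_{\alpha,n}$ and $z(n,p,\alpha)$.
\end{cor}

By the law of large numbers, (\ref{eq:signal}) holds if $\cA$ is fixed and finite and each active predictor has a fixed joint distribution with $\y$, with finite variances and nonzero correlation. Condition~(\ref{eq:signal}) is used in the proof of Corollary~1 of~\cite{cheng2018}, though it is not listed in the statement. It does not follow from the finiteness of $\cA$. For example, let $\x_1,\x_2$ be jointly normal with unit variances and correlation $1/2$, and let $\y=\x_1-2\x_2+\varepsilon$ with an independent normal error. Then $\x_1$ is active but independent of $\y$.

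\subsection{Limiting the false selections}
The next statement is Theorem~2 of~\cite{cheng2018} with the condition $p=O(n^{2-\delta})$ removed.

\begin{thm}\label{thm:2}
Let $n\ge5$ and $|\cA|=\kappa$. Suppose that $\y$ and the $p-\kappa$ inactive predictors are mutually independent nondegenerate normal variables. Let $N=|\hat\cA_n\cap\cI|$, with threshold $z(n,p,\alpha)$. Then $N$ has the $Bin(p-\kappa,p_1)$ distribution, where
\[
p_1=P\left(\frac{|Z|}{\sqrt{Z^2+U_n}}>\frac{c(p)}{\sqrt n}\right)
\]
and $Z\sim N(0,1)$ is independent of $U_n\sim\chi^2(n-2)$. There are constants $K_n\to1$, depending only on $n$, such that
\begin{equation}\label{eq:pstar}
p_1\le p_1^*:=K_n\{1-(1-\alpha)^{1/p}\}.
\end{equation}
If $\kappa$ is fixed and $p\to\infty$ as $n\to\infty$, at any rate, then $pp_1^*\to\lambda_0:=-\ln(1-\alpha)$. In that case, for each integer $r\ge1$ and all large $n$,
\begin{equation}\label{eq:tail}
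P(N\ge r)\le1-\sum_{\ell=0}^{r-1}\binom{p-\kappa}{\ell}(p_1^*)^\ell(1-p_1^*)^{p-\kappa-\ell},
\end{equation}
and the right side converges to
\begin{equation}\label{eq:poisson}
1-\sum_{\ell=0}^{r-1}\frac{e^{-\lambda_0}\lambda_0^\ell}{\ell!}\le\frac{\lambda_0^r}{r!}.
\end{equation}
\end{thm}

The independence of the inactive predictors from one another is implicit in~\cite{cheng2018}, whose proof treats their selections as conditionally independent. The binomial law is false without it: if the inactive predictors all coincide, then $N$ takes only the values $0$ and $p-\kappa$.

\medskip\noindent{\bf Remark}. The ideas we use have precedents. Setting a threshold by auxiliary predictors appears in Zhu et al.~\cite{zhu2011}. Bounding a resampling quantile by a concentration inequality, applied conditionally on the data, is a known device for permutation tests; see Albert~\cite{albert2018} and Kim, Balakrishnan and Wasserman~\cite{kim2022}. Bounding the ratio of a spherical marginal density to the normal density by its maximum is the method of Diaconis and Freedman~\cite{diaconis1987}, and we prove the one-dimensional case that we need. The limiting distribution of the largest spurious correlation is studied by Zhang~\cite{zhang2017} for normal data and by Fan, Shao and Zhou~\cite{fan2018} for sub-Gaussian data. None of these results is invoked in our proofs.

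\section{Concluding remarks}\label{sec:conclusion}
Both theorems of~\cite{cheng2018} follow from elementary inequalities, and the restriction $p=O(n^{2-\delta})$ is not needed for either of them. The proof of Theorem~\ref{thm:1} treats one resampled vector at a time, so it also applies if whole rows of the predictor matrix are resampled. The hypothesis $M_n=O_p(1)$ involves a maximum over all predictors and becomes more demanding as $p$ grows, but the bound~(\ref{eq:main}) holds without it. As in~\cite{cheng2018}, the theorems concern one pass of thresholding. They make no claim about the iterative and two-stage algorithms built on it.

\section{Proofs}\label{sec:proof}
We use the following notation throughout. For nonconstant $Y_n$, let $a$ be the vector obtained by centering $Y_n$ and scaling it to unit length, so that $\sum_ia_i=0$ and $\sum_ia_i^2=1$. For a nonconstant vector $W\in\mathbb R^n$ with average $\bar W$,
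\begin{equation}\label{eq:corr}
\corr(Y_n,W)=\frac{\sum_i a_iW_i}{\big(\sum_iW_i^2-n\bar W^2\big)^{1/2}}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:1}}
Recall Hoeffding's inequality~\cite[Theorem~2]{hoeffding1963}: if $V_1,\dots,V_n$ are independent and $V_i$ lies in an interval of length $d_i$, then
\[
P\Big(\sum_i(V_i-EV_i)\ge s\Big)\le\exp\Big(-2s^2\Big/\sum_id_i^2\Big),\qquad s>0.
\]

Fix the data. We may assume that $Y_n$ is nonconstant, since otherwise $t_{\alpha,n}=0$. Fix $j$ and $t\in(0,1]$, and standardize the entries of $\x_j^*$ by $W_i=(\x_{ij}^*-\mu_{j,n})/\sigma_{j,n}$. This does not change the correlation with $Y_n$. Under $P^*$ the $W_i$ are IID with mean $0$ and variance $1$, and $|W_i|\le B_n$. In particular $B_n\ge1$. Hoeffding's inequality, applied to $\pm a_iW_i$, to $\pm W_i$ and to $-W_i^2$, gives
\begin{align*}
P^*\Big(\big|\textstyle\sum_ia_iW_i\big|\ge t\sqrt n/2\Big)&\le2e^{-nt^2/(8B_n^2)},\\
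P^*\Big(|\bar W|\ge1/2\Big)&\le2e^{-n/(8B_n^2)},\\
P^*\Big(\textstyle\sum_iW_i^2\le n/2\Big)&\le e^{-n/(2B_n^4)}.
\end{align*}
Outside these three events, the numerator of~(\ref{eq:corr}) is less than $t\sqrt n/2$ in absolute value, and the denominator exceeds $(n/2-n/4)^{1/2}=\sqrt n/2$. Hence $|\corr(Y_n,\x_j^*)|<t$ there. Since $t\le1\le B_n$, summing over the three events and over $j$ gives
\begin{equation}\label{eq:union}
P^*\Big(\max_{1\le j\le p}|\corr(Y_n,\x_j^*)|>t\Big)\le5p\,e^{-nt^2/(8B_n^4)}.
\end{equation}
This also holds for $t>1$, where the left side is zero. The right side equals $\alpha$ at $t=B_n^2\sqrt{8\ln(5p/\alpha)/n}$, so~(\ref{eq:thresh}) gives the first inequality in~(\ref{eq:main}). The second follows from $B_n^6\le nM_n$. Under the stated conditions on $M_n$ and $p$, the last expression in~(\ref{eq:main}) tends to zero in probability. \qed

\medskip\noindent{\bf Remark}. The range of $p$ can be widened by changing one line. Maurer~\cite{maurer2003} shows that independent nonnegative $V_i$ with finite second moments satisfy
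\[
P\Big(\sum_i(EV_i-V_i)\ge s\Big)\le\exp\Big(-s^2\Big/\Big(2\sum_iEV_i^2\Big)\Big),\qquad s>0.
\]
Since $E^*W_i^4\le B_n^2$, this bounds the probability of the third event by $e^{-n/(8B_n^2)}$. We may then replace $B_n^4$ by $B_n^2$ in~(\ref{eq:union}), which gives $t_{\alpha,n}\le B_n\sqrt{8\ln(5p/\alpha)/n}$. Thus $\ln p=o(n^{2/3})$ suffices when $M_n=O_p(1)$.

\subsection{Proof of Corollary~\ref{cor:1}}
By~(\ref{eq:signal}), it is enough to show that each threshold tends to zero in probability. For $t_{\alpha,n}$ this is Theorem~\ref{thm:1}. For the other threshold, Bernoulli's inequality and the usual normal tail bound give
\[
\alpha/p\le1-(1-\alpha)^{1/p}=2\{1-\Phi(c(p))\}\le e^{-c(p)^2/2},
\]
so $z(n,p,\alpha)\le\sqrt{2\ln(p/\alpha)/n}\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:2}}
The binomial law is obtained as in~\cite{cheng2018}. Condition on $Y_n$, which is almost surely nonconstant. The observation vectors of the inactive predictors, standardized by their population means and variances, are independent $N(0,I_n)$ vectors. Expand one of them in an orthonormal basis that begins with $a$ and $n^{-1/2}(1,\dots,1)^\top$. Its coordinates are IID $N(0,1)$, and~(\ref{eq:corr}) becomes
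\[
R=Z/\sqrt{Z^2+U_n},
\]
where $Z$ is the first coordinate and $U_n$ is the sum of squares of the last $n-2$. So the inactive predictors are selected independently, each with probability $p_1$, whatever the value of $Y_n$. Hence $N\sim Bin(p-\kappa,p_1)$.

We now prove~(\ref{eq:pstar}). The variable $R$ is symmetric and $R^2\sim Beta(\frac12,\frac{n-2}2)$. Therefore $\sqrt nR$ has density $g_n/\int g_n$, where $g_n(s)=(1-s^2/n)^{(n-4)/2}$ for $s^2<n$ and $g_n(s)=0$ otherwise. By $1+x\le e^x$,
\[
1-\frac{s^2}n=\Big(1-\frac4n\Big)\Big(1+\frac{4-s^2}{n-4}\Big)\le\Big(1-\frac4n\Big)\exp\Big(\frac{4-s^2}{n-4}\Big).
\]
Raising this to the power $(n-4)/2$ when $s^2<n$, we get
\begin{equation}\label{eq:density}
g_n(s)\le g_n(2)\,e^{2-s^2/2}\qquad\text{for all }s.
\end{equation}
Thus the density of $\sqrt nR$ is at most $K_n\Phi'$, where $K_n=\sqrt{2\pi}\,e^2g_n(2)/\int g_n$. Integrating over $|s|>c(p)$ and using~(\ref{eq:z}) gives~(\ref{eq:pstar}). Moreover $g_n(s)\to e^{-s^2/2}$ for each $s$, and $g_n(s)\le e^{2-s^2/2}$ by~(\ref{eq:density}). Hence $e^2g_n(2)\to1$ and, by dominated convergence, $\int g_n\to\sqrt{2\pi}$. So $K_n\to1$.

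Finally, $p\{1-(1-\alpha)^{1/p}\}\to\lambda_0$ as $p\to\infty$. It follows that $pp_1^*\to\lambda_0$, and that $p_1^*\le1$ for large $n$. Binomial upper tails increase with the success probability, which gives~(\ref{eq:tail}). For fixed $\kappa$, the $\ell$-th summand in~(\ref{eq:tail}) tends to $e^{-\lambda_0}\lambda_0^\ell/\ell!$. Since $\ell!\ge r!\,(\ell-r)!$ for $\ell\ge r$,
\[
\sum_{\ell\ge r}\frac{e^{-\lambda_0}\lambda_0^\ell}{\ell!}\le\frac{\lambda_0^r}{r!}\sum_{\ell\ge r}\frac{e^{-\lambda_0}\lambda_0^{\ell-r}}{(\ell-r)!}=\frac{\lambda_0^r}{r!},
\]
which is~(\ref{eq:poisson}). \qed

\begin{thebibliography}{99}

\bibitem{albert2018}
M. Albert. Concentration inequalities for randomly permuted sums. arXiv:1805.03579, 2018.

\bibitem{cheng2018}
Y.-H. Cheng, T.-M. Huang and S.-Y. Huang. Random partitioning and distribution-based thresholding for iterative variable screening in high dimensions. arXiv:1801.00105, 2018.

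\bibitem{diaconis1987}
P. Diaconis and D. Freedman. A dozen de Finetti-style results in search of a theory. {\em Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 23:397--423, 1987.

\bibitem{fan2008}
J. Fan and J. Lv. Sure independence screening for ultrahigh dimensional feature space. {\em Journal of the Royal Statistical Society, Series B}, 70:849--911, 2008.

\bibitem{fan2018}
J. Fan, Q.-M. Shao and W.-X. Zhou. Are discoveries spurious? Distributions of maximum spurious correlations and their applications. {\em Annals of Statistics}, 46:989--1017, 2018. arXiv:1502.04237.

\bibitem{hoeffding1963}
W. Hoeffding. Probability inequalities for sums of bounded random variables. {\em Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem{kim2022}
I. Kim, S. Balakrishnan and L. Wasserman. Minimax optimality of permutation tests. {\em Annals of Statistics}, 50:225--251, 2022. arXiv:2003.13208.

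\bibitem{maurer2003}
A. Maurer. A bound on the deviation probability for sums of non-negative random variables. {\em Journal of Inequalities in Pure and Applied Mathematics}, 4(1), Article 15, 2003.

\bibitem{osipov1967}
L. V. Osipov and V. V. Petrov. On an estimate of the remainder term in the central limit theorem. {\em Theory of Probability and Its Applications}, 12:281--286, 1967.

\bibitem{zhang2017}
K. Zhang. Spherical cap packing asymptotics and rank-extreme detection. {\em IEEE Transactions on Information Theory}, 63, 2017. arXiv:1511.06198.

\bibitem{zhu2011}
L.-P. Zhu, L. Li, R. Li and L.-X. Zhu. Model-free feature screening for ultrahigh-dimensional data. {\em Journal of the American Statistical Association}, 106:1464--1475, 2011.

\end{thebibliography}

\end{document}
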